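# The Giving Game with a Dissenter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose N players pass a ball around, each throwing it to somebody from whom she has received it most often. Weijland showed that two players end up keeping the ball between them. He asked how hard it is to decide, from the initial counts, whether a given pair can be those two.

Now suppose that all players but one work for the given pair, and that they may choose who starts. The remaining player, the dissenter, is not in the pair. She obeys the rule, but breaks her own ties as she likes. Can the others still make sure that the pair gets the ball?

Without a dissenter, one maximum flow computation gives the answer. If she is initially tied between at most two players, two such computations suffice. Our main result is that with a tie between three players the problem is EXPTIME-complete for counts written in binary, and PSPACE-complete for counts in unary. In the binary case there is therefore, unconditionally, no polynomial algorithm.

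**INTRODUCTION**

The Giving Game [1] is played by N agents with one token. Every agent counts how often it has received the token from each of the others, and passes the token to an agent with the highest count. Whatever the initial counts, the token eventually alternates between two agents, the *stability pair*. These two receive it infinitely often and everybody else only finitely often.

Which pair it will be depends on how ties are broken. The Cycle Theorem of [1] describes the paths that lead to a given pair. That paper leaves open whether the existence of such a path can be decided in polynomial time. It can: the question is a maximum flow problem (Theorem II.1).

Such a path, however, needs the cooperation of every agent on it, and most of these agents have nothing to gain. We ask how much of the theory survives if a single agent outside the pair cannot be relied upon. The rules of the game are not changed, and as in the question of [1] the initial agent may be chosen freely.

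The answer has a sharp threshold. If this agent starts with at most two highest counts, there is still a flow criterion (Two Options Theorem II.2). If it starts with three, and counts are in binary, the problem is EXPTIME-complete. For some $\varepsilon>0$ it then cannot be solved in time $2^{\varepsilon\sqrt N}$ times a polynomial (Three Options Theorem VI.3). Sections III to VI construct the matrices behind this lower bound. Related work is discussed in Section VII.

**I  DEFINITION**

We use the terminology of [1]. A *preference matrix* **M** has a non-negative integer in each cell $(U,V)$, where $U\neq V$ are agents, $U$ is the column and $V$ is the row. A cell is *blue* if it is maximal in its column, and *white* otherwise.

In a *step* $UV$, the holder $U$ selects a blue cell $(U,V)$ and passes the token to $V$. The *twin* cell $(V,U)$ then grows by 1. A *game path* is an infinite sequence of steps. It *stabilizes at* $\{A,B\}$ if it eventually alternates between $A$ and $B$. If some game path from some initial agent does so, $\{A,B\}$ is a *stability pair* of **M**.

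NOTATION  $\mathrm{gap}(U,V)$ is the maximum of column $U$ minus the value of $(U,V)$, both taken in the initial matrix **M**.

DEFINITION I.1  Fix agents $A$ and $B$ and a third agent $D$, the *dissenter*. All agents other than $D$ form the *coalition*. The coalition picks the initial agent and makes the selections of its members, and $D$ makes its own selections. Both sides see all past steps. The pair $\{A,B\}$ is *enforceable* if the coalition has a strategy under which every game path stabilizes at $\{A,B\}$. The *options* of $D$ are the blue cells of its column in **M**.

We also allow the case without a dissenter. The enforceable pairs are then the stability pairs of **M**.

Call a step $UV$ *closing* if its twin $(V,U)$ is blue just before the step. The next lemma collects what we need from Sections II and V of [1].

LEMMA I.2  Every game path has a closing step, and stabilizes at the two agents of the first one. Before that step:

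a) only cells that are blue in **M** are selected, and these stay blue;

b) the twin $(V,U)$ of such a cell $(U,V)$ is blue exactly when $UV$ has been played $\mathrm{gap}(V,U)$ times;

c) no other cells turn blue.

PROOF  A closing step $UV$ makes $(V,U)$ the only maximum of its column. The forced reply does the same for $(U,V)$, and so on forever. A step that is not closing adds 1 to a white cell, so it changes no column maximum. A cell that turns blue in this way has a blue twin, so selecting it would be closing. This gives a), b) and c), and shows that only finitely many steps can be played before a closing one. □

If $(A,B)$ and $(B,A)$ are both blue in **M**, the pair is enforced by starting with $AB$. If both are white, it is not even a stability pair. So only one case is of interest.

(\*)  From now on $(A,B)$ is blue in **M**, $(B,A)$ is white, and $g=\mathrm{gap}(B,A)-1$.

DEFINITION I.3  The *network* of **M** has the agents as vertices, and an arc $UV$ for each blue cell $(U,V)$ other than $(A,B)$. The capacity of $UV$ is $\mathrm{gap}(V,U)$, except that positive capacities of arcs into $D$ are lowered by 1.

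The *routing game* has $g$ rounds. In each round the token is moved along a walk from $B$ to $A$, using one unit of capacity for every arc it traverses. At $D$ the dissenter picks any outgoing arc. The coalition makes all other choices, including the visit to $A$ at which the round ends. It wins if all rounds are completed and no capacity is exceeded.

LEMMA I.4  The pair $\{A,B\}$ is enforceable if and only if the coalition can win the routing game.

PROOF  Suppose it can win the routing game. It starts with $AB$ and plays the $g$ rounds, each followed by $AB$. By Lemma I.2 none of these steps is closing, and $D$ never obtains a new blue cell. After the last of the $g+1$ steps $AB$ the cell $(B,A)$ is blue, and $B$ plays the closing step $BA$.

Conversely, take a strategy that enforces $\{A,B\}$. In every resulting path the first closing step is $AB$ or $BA$. In both cases $(B,A)$ has turned blue, so $g+1$ steps $AB$ have been played before. Up to that point no arc $UV$ is used more than $\mathrm{gap}(V,U)$ times. Moreover, no step $UD$ brings its count up to $\mathrm{gap}(D,U)$, since $D$ could answer with the closing step $DU$.

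Fix any behaviour of $D$ up to the first step $AB$. From there on, the strategy wins the routing game, the rounds being the stretches between consecutive steps $AB$. □

**II  FLOWS**

Flows are integral unless stated otherwise. We use the standard facts that a flow decomposes into simple paths and cycles, and that a maximum flow can be computed in polynomial time [2].

THEOREM II.1  Assume (\*), with no dissenter. Then $\{A,B\}$ is a stability pair of **M** if and only if the network has a flow of value $g$ from $B$ to $A$. Hence the stability pairs of a matrix can be found in polynomial time.

PROOF  The walks of $g$ rounds add up to such a flow, and such a flow contains $g$ paths from $B$ to $A$. Apply Lemma I.4. □

A dissenter with one option has no choice in the routing game, so the same criterion applies to its network. With two options, it turns out that $D$ can do no better than to take the same one every time.

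THEOREM II.2 (TWO OPTIONS)  Assume (\*), and let $D$ have exactly two outgoing arcs $e_1,e_2$. Let $\mathcal N_i$ be the network in which $D$ keeps only $e_i$. Then $\{A,B\}$ is enforceable if and only if both $\mathcal N_1$ and $\mathcal N_2$ have a flow of value $g$ from $B$ to $A$. Hence enforceability against a dissenter with at most two options is decidable in polynomial time.

PROOF  The condition is necessary, because $D$ may always pick $e_i$. For sufficiency we use induction on $g$, allowing arbitrary non-negative integer capacities.

Let $f_0$ be a maximum flow in the network without $e_1$ and $e_2$. Its paths avoid $D$, so we are done if its value is at least $g$. Otherwise let $S$ be the side of $B$ in a minimum cut of that network. Each $e_i$ must leave $S$, because adding it increases the maximum flow.

Augment $f_0$ in $\mathcal N_i$, along simple paths, to a flow $f_i$ of value $g$. An augmenting path can leave $S$ only through $e_i$, so it never returns to $S$. Thus $f_i$ agrees with $f_0$ on all arcs between $S$ and its complement except $e_i$. In particular no flow enters $S$, and $f_1(e_1)=f_2(e_2)>0$. We may therefore redefine $f_2$ to equal $f_1$ on the arcs inside $S$. Both flows now contain a common simple path $Q$ from $B$ to $D$ inside $S$.

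The coalition moves the token along $Q$. By symmetry assume that $D$ picks $e_1$. Subtract $Q$ from the capacities and from both flows. Each $f_i$ now sends $g-1$ units from $B$ and one unit from $D$ to $A$. In particular, $\mathcal N_2$ still has a flow of value $g-1$ from $B$ to $A$. Among all such flows choose $f$ to minimize

$$\sum_e \max\bigl(f(e)-f_1(e),\,0\bigr).$$

The difference $f_1-f$ sends one unit from $D$ to $A$. So there is a simple path $P$ from $D$ to $A$ that follows arcs with $f<f_1$ forwards and arcs with $f>f_1$ backwards.

CLAIM: $P$ follows no arc backwards.

Otherwise let $UV$ be the last such arc. The part $P'$ of $P$ from $U$ to $A$ avoids $D$ and has $f<f_1$ on all its arcs. In a decomposition of $f$, take a path or cycle through $UV$. If it is a cycle, delete it. If it is a path, replace its part from $U$ onwards by $P'$. In both cases we obtain a feasible flow of value $g-1$ in $\mathcal N_2$ with a smaller sum, a contradiction.

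So $f<f_1$ along all of $P$. In particular $P$ starts with $e_1$, and the coalition can finish the round along $P$. The flows $f_1-P$ in $\mathcal N_1$ and $f$ in $\mathcal N_2$ both have value $g-1$, and each fits in the remaining capacities. The induction hypothesis applies. □

**III  GATES**

For the lower bound it is convenient to put the capacities on vertices.

DEFINITION III.1  A *request game* consists of a number $g$ and a directed graph without loops or opposite arcs. The graph has three *sources* $X,Y,Z$, and exactly one vertex $A$ without outgoing arcs. Some of the remaining vertices are *gates*, each with a positive integer capacity.

In each of $g$ rounds the dissenter *requests* a source, and the coalition *serves* the request by a walk from that source to $A$. Every passage through a gate uses one unit of its capacity. The coalition wins if it serves all $g$ requests within the capacities.

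LEMMA III.2  A request game with $n$ vertices can be turned in polynomial time into a preference matrix with at most $2n$ agents and a dissenter with three options. The pair $\{A,B\}$ is enforceable in this matrix if and only if the coalition can win the request game. The largest entry $\Lambda$ is the maximum of $g+2$ and the gate capacities.

PROOF  Split each gate into an arc $UV$, where $U$ takes the incoming and $V$ the outgoing arcs. Add agents $B$ and $D$ with arcs $AB$, $BD$, $DX$, $DY$, $DZ$. Fill the matrix as follows:

- $(U,V)=\Lambda$ for every arc $UV$;
- $(V,U)=\Lambda-k$ if $UV$ comes from a gate of capacity $k$;
- $(B,A)=\Lambda-g-1$;
- all other cells are 0.

The blue cells are exactly the arcs. Each round of the routing game starts with $BD$, followed by the choice of a source, and does not return to $D$. Arcs that do not come from gates have capacity greater than $g$. They are no restriction, since the coalition may use simple paths. Now apply Lemma I.4. □

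EXAMPLE  Take $g=2$ and four gates $G_1,\dots,G_4$ of capacity 1, with the arcs of Figure 1.

| vertex | $X$ | $Y$ | $Z$ | $G_1$ | $G_2$ | $G_3$ | $G_4$ |
|---|---|---|---|---|---|---|---|
| arcs to | $G_3,G_4$ | $G_1,G_3$ | $G_2,G_4$ | $A$ | $A$ | $G_1,G_2$ | $G_2,G_3$ |

*Figure 1. Three options defeat the flow criterion.*

Each source has two paths to $A$ without a common gate. Yet the dissenter wins by first requesting $X$. Every answer uses up one of the sets $\{G_3,G_2\}$, $\{G_3,G_1\}$, $\{G_4,G_2\}$. These cut off $X$, $Y$ and $Z$ respectively.
[END EXAMPLE]

We will build a request game in which almost every answer is fatal in this way. The few that are not will carry out a computation.

**IV  TUNNELS**

We use the following results of Chandra, Kozen and Stockmeyer [3]. Alternating Turing machines accept exactly EXPTIME in polynomial space, and exactly PSPACE in polynomial time. They accept every language of deterministic time $2^{O(n)}$ in space $O(n)$.

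Fix a one-tape alternating machine, and an input on which it uses at most $m$ cells and every branch halts within $T$ steps. For a space-bounded machine, a step counter ensures this with $T=2^{O(m)}$. We may assume that every non-halting configuration has two transitions, possibly equal. We may also assume that every transition moves the head and changes the scanned symbol (give each symbol a parity bit).

Introduce a *mark* for each pair (state, head position) and each pair (cell, symbol). Merge all marks with an accepting state into one mark *acc*. A configuration is then a 0/1 vector $x$ indexed by the marks.

A transition at a given head position becomes a *rule* $\delta$. This is the vector with $-1$ at the two marks read, $+1$ at the two marks written, and 0 elsewhere. The rule applies to $x$ exactly if $x+\delta\ge0$, and it leads to $x+\delta$. There are $O(m)$ marks and rules.

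Form two sets of rules, $R_X$ and $R_Y$. Both transitions of an existential state go into both sets. For a universal state, the first goes into $R_X$ and the second into $R_Y$. In the *machine game*, the dissenter repeatedly names $L\in\{X,Y\}$ and the coalition applies a rule of $R_L$. Then:

- if the machine accepts, the coalition can force $x(acc)=1$ within $T$ steps;
- if it rejects, the dissenter can keep $x(acc)=0$ and force, within $T$ steps, a configuration to which no rule applies.

CONSTRUCTION IV.1  The request game has the following parts, and no arcs other than those mentioned.

(1) *Labels.* Some gates carry a label. Each source owns an ordered list of labels:

- $X$ owns $X_1, X_*$;
- $Y$ owns $Y_1, Y_*$;
- $Z$ owns the marks in some fixed order, then a label *clock*, then $Z_*$.

The labels $X_*,Y_*,Z_*$ are the *guards*. For any other label $c$, let $c^+$ be the next label in its list. Put $\sigma_0(c)=1$ if $c$ is $X_1$ or a mark of the initial configuration, and $\sigma_0(c)=0$ otherwise.

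(2) *Tunnels.* Let $L$ be $X$ or $Y$, and let $L'$ be the other of the two. A *tunnel* from $L$ is a directed path from $L$ to $A$ through new gates, all of capacity $2T+2$. For both choices of $L$ we add the tunnels of Figure 2. An entry gives the number of consecutive gates with that label, and the labels occur in the order of the columns.

| tunnel from $L$ | $L_1$ | $L_*$ | $L'_1$ | $L'_*$ | each mark $p$, in order | *clock* | $Z_*$ |
|---|---|---|---|---|---|---|---|
| first refill | 2 | 1 | 1 | 1 | 0 | 0 | 1 |
| second refill | 1 | 1 | 2 | 1 | 0 | 0 | 1 |
| rule $\delta$, for each $\delta\in R_L$ | 1 | 1 | 0 | 1 | $2-\delta(p)$ | 2 | 1 |
| accept | 1 | 1 | 0 | 0 | 3 for *acc*, else 1 | 1 | 1 |

*Figure 2. The tunnels.*

(3) *Hubs and exits.* Every label $c$ has a *hub* $H_c$, which is not a gate. It has an arc to every gate labelled $c$, including the ones introduced below.

Every label $c$ that is not a guard has an *exit*. This consists of two gates $E_c,E'_c$ with arcs $E_c\to E'_c\to H_{c^+}$, and an arc to $E_c$ from every tunnel gate labelled $c$.

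If $c$ is owned by $Z$, then $E_c$ is labelled $X_*$ and $E'_c$ is labelled $Y_*$. The capacity of each is the total capacity of the tunnel gates labelled $c$. The exits of $X_1$ and $Y_1$ are unlabelled.

(4) *Constants.* Let $W$ be the total capacity of the labelled gates introduced so far. Put

$$K=4W,\qquad g=31K,\qquad w_X=w_Y=K,\qquad w_Z=19K.$$

Note that $W\ge 2T+2$ and $K\ge30$. All unlabelled gates, above and below, have capacity $K$.

(5) *Spare gates and entrances.* Every label $c$ gets one more gate, its *spare gate*. This has an arc to $H_{c^+}$, or to $A$ if $c$ is a guard. Its capacity is chosen to make the total capacity of the gates labelled $c$ equal to $w_s+\sigma_0(c)$, where $s$ is the owner of $c$. So it is at least $w_s-W$.

Source $Z$ has an arc to the hub of its first label. Each of $X$ and $Y$ is joined to the hub of its first label by an *entrance*, a path through two new unlabelled gates.

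(6) *Ladder.* Add a vertex $F$, which is not a gate, and unlabelled gates $u_1,\dots,u_{29}$, $v_1,\dots,v_{30}$, $a$, $b$. Their arcs are

$$X\to F,\quad Y\to F,\quad F\to u_i,\quad u_i\to v_i,\quad u_i\to v_{i+1},\quad v_j\to A$$

for all $i\le29$ and $j\le30$, together with $X\to a\to v_1$ and $Y\to b\to v_{30}$.

(7) *Locks.* Six pairs of consecutive gates are called *locks*: the two entrances, the exits of $X_1$ and $Y_1$, and the pairs $(a,v_1)$ and $(b,v_{30})$. Each of these twelve gates gets an arc from $Z$ and an arc to $F$.

[END CONSTRUCTION]

The graph has $O(m^2)$ vertices, and $g$ and all capacities are $O(Tm^2)$. It can be written down in time polynomial in $m$ and $\log T$.

Although the tunnels do the computing, they hold only a small part of the capacity. Section V shows that the ladder and the locks keep the coalition inside the tunnels. Section VI shows that one unit of surplus, such as the accept tunnel provides, lets it use the rest of the graph.

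**V  CUTS**

DEFINITION V.1  Let $c$ be a label. A *cut of $c$* consists of all gates labelled $c$, together with:

- if $X$ owns $c$: the gates $v_1,\dots,v_j$ and $u_j,\dots,u_{29}$, for some $1\le j\le30$;
- if $Y$ owns $c$: the gates $u_1,\dots,u_{j-1}$ and $v_j,\dots,v_{30}$, for some $1\le j\le30$;
- if $Z$ owns $c$: the twelve lock gates.

The *slack* of a cut is its remaining capacity minus the number of rounds left.

In the first two cases we add 30 gates of capacity $K$. So in all three cases the initial capacity is $g+\sigma_0(c)$, and the initial slack is $\sigma_0(c)$. A round whose walk passes $k$ times through a cut changes its slack by $1-k$.

LEMMA V.2  Every walk from a source $s$ to $A$ meets every cut of every label of $s$. Hence the dissenter can win as soon as some slack is negative.

PROOF  Let $c$ be a label that is not a guard. By Figure 2, a tunnel gate labelled $c$ is followed in its tunnel by a gate labelled $c$ or $c^+$. The exit and the spare gate of $c$ lead to $H_{c^+}$, and so to a gate labelled $c^+$. The only alternative is to move to $F$ from the exit of $X_1$ or $Y_1$.

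A walk from $Z$ starts with a lock gate or with the hub of its first label. In the second case it meets all labels of $Z$, by the previous paragraph.

Now take a walk from $X$. If it visits $F$, it continues with some $u_i$ and then with $v_i$ or $v_{i+1}$. If $i\ge j$ the first of these gates is in the cut, and if $i<j$ the second is. If the walk avoids $F$, then either it passes $a$ and $v_1$, or it meets the label $X_1$ and hence also $X_*$. The case of $Y$ is symmetric.

If a cut has negative slack, the dissenter requests its source in all remaining rounds. □

Call a position *regular* if all requests so far were served by refill or rule tunnels. The ladder and the locks are then unused, so all cuts of a label $c$ have the same slack $\sigma(c)$. By Figure 2 the guards have slack 0. Call a walk *safe* if it leaves no slack negative.

LEMMA V.3  In a regular position, every safe walk from $L\in\{X,Y\}$ is a tunnel.

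PROOF  We show that any other walk passes twice through a cut of a guard.

Suppose it visits $F$. It continues either with $u_i,v_i$, which both lie in the cut of $X_*$ with $j=i$, or with $u_i,v_{i+1}$, which both lie in the cut of $Y_*$ with $j=i+1$.

Suppose it avoids $F$ and visits the first gate of a lock. Then it also visits the second, and both lie in the cut of $Z_*$.

In the remaining case it starts in a tunnel and leaves through the exit of a label of $Z$. It has then passed a gate labelled $L_*$ in the tunnel, and passes another in the exit. □

Say that a regular position *represents* the configuration $x$ if

$$\{\sigma(X_1),\sigma(Y_1)\}=\{0,1\},\qquad \sigma(clock)=0,\qquad \sigma(p)=x(p)\text{ for all marks }p.$$

The initial position represents the initial configuration.

LEMMA V.4  Let a position represent $x$, and let the next two requests be for $X$ or $Y$.

a) The first request has exactly one safe walk, which is a refill tunnel.

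b) After this refill, let the second request be for $L$. Its safe walks are the tunnels of the rules $\delta\in R_L$ with $x+\delta\ge0$, and the accept tunnel if $x(acc)=1$. After the tunnel of $\delta$, the position represents $x+\delta$.

PROOF  By Lemma V.3 we only have to inspect Figure 2.

At the first request, a rule tunnel would make $\sigma(clock)$ negative, and the accept tunnel would make $\sigma(acc)$ negative. One refill tunnel lowers $\sigma(X_1)$ and the other lowers $\sigma(Y_1)$, so exactly one is safe. It leads to

$$\sigma(X_1)=\sigma(Y_1)=0,\qquad\sigma(clock)=1,\qquad\sigma(p)=x(p)+1.$$

Now neither refill is safe. The tunnel of $\delta$ gives $\sigma(L'_1)=1$, $\sigma(clock)=0$ and $\sigma(p)=x(p)+\delta(p)$, and changes nothing else. The accept tunnel gives $\sigma(acc)=x(acc)-1$, raises $\sigma(L'_1)$ and $\sigma(L'_*)$ to 1, and changes nothing else. □

COROLLARY V.5  If the machine rejects, the dissenter can win the request game.

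PROOF  The dissenter requests $X$ in odd rounds, and follows its winning strategy for the machine game in even rounds. By Lemma V.4 the coalition makes an unsafe move within $2T+2<g$ rounds. Then Lemma V.2 applies. □

**VI  ESCAPE**

Now suppose that the machine accepts. The coalition begins by following Lemma V.4 and its winning strategy for the machine game. It stops as soon as it has used an accept tunnel, or the dissenter requests $Z$.

NOTATION  $\pi_s$ is the path from source $s$ to $A$ through its entrance (if it has one) and the hubs and spare gates of its labels. No two of $\pi_X$, $\pi_Y$, $\pi_Z$ and the ladder have a gate in common.

If $Z$ is requested, the coalition serves this one request by $\pi_Z$. That lowers no slack, and raises the slack of all labels of $X$ and $Y$.

Either way, this opening lasts $r$ rounds, where $1\le r\le2T+2\le W$, so the tunnel capacities suffice. At its end:

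- the ladder, the locks and the exits are unused, and each spare gate has been used at most once;
- all gates of one tunnel have the same remaining capacity;
- for each label of each source $s$, its gates have total remaining capacity at least $w_s-r$;
- for at least one of $X$ and $Y$, both labels have at least $w_s-r+1$. We fix such a source and call it *favoured*.

The coalition must still survive $g-r$ arbitrary requests. We first set aside walks for each source separately.

LEMMA VI.1  For each source $s$, the remaining capacities accommodate $w_s-2W$ copies of $\pi_s$ together with $2W-r$ further walks from $s$ to $A$, or $2W-r+1$ if $s$ is favoured. These *reserve walks* can be chosen to avoid the ladder. Moreover, those of $Z$ avoid the locks, those of $X$ avoid the gates of $\pi_Y$, and those of $Y$ avoid the gates of $\pi_X$.

PROOF  Each spare gate of $s$ has at least $w_s-W-1\ge w_s-2W$ units left. Subtract the copies of $\pi_s$. Each label of $s$ then retains at least as many units as we need reserve walks. So we can assign to every reserve walk one gate of each label of $s$, within the capacities.

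The walk goes from $s$ to its first hub and visits its assigned gates in order, entering each from its hub. After a gate that is not labelled by a guard it goes to the next hub: directly from a spare gate, and through the exit from a tunnel gate. After the gate labelled by the guard of $s$ it ends as follows:

- from a spare gate it goes to $A$;
- from a tunnel gate it follows the rest of the tunnel;
- from an exit gate it finishes the exit and follows the rest of $\pi_Z$.

It meets no gates with labels of $s$ except the assigned ones. We check all other gates.

The gates that follow an assigned guard gate in its tunnel or exit carry the same load as that gate, and have the same remaining capacity. If $s=Z$, an exit carries at most the total capacity of the tunnel gates that feed it, which is its own capacity. If $s\ne Z$, a lock carries at most $K-r+1\le K$ walks, copies of $\pi_s$ included, and a spare gate of $Z$ carries at most $2W$.

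The statements about avoided gates follow from the description of the walks. □

LEMMA VI.2  If the machine accepts, the coalition can win the request game.

PROOF  We may assume that $X$ is favoured. Otherwise exchange $X$ and $Y$ below and reflect the ladder by $u_i\leftrightarrow u_{30-i}$, $v_j\leftrightarrow v_{31-j}$, $a\leftrightarrow b$.

Call $Fu_iv_iA$ the *left lane* $i$ and $Fu_iv_{i+1}A$ the *right lane* $i$. Call a request for $X$ or $Y$ *ordinary*. Counting requests from the end of the opening, the coalition plays as follows.

(1) The first 29 ordinary requests are served by the 29 left lanes.

(2) The next $30(K-1)$ ordinary requests are served in blocks of 30. A block that starts with a request for $X$ uses $Xav_1A$ and then the 29 right lanes. A block that starts with $Y$ uses $Ybv_{30}A$ and then the 29 left lanes.

(3) At most $g-r-(30K-1)=K-r+1$ ordinary requests remain. Those for $X$ use the $K-2W$ copies of $\pi_X$, and after that the reserve walks of $X$. Those for $Y$ use $Ybv_{30}A$ once, then the $K-2W$ copies of $\pi_Y$, and then the reserve walks of $Y$. Both lists contain $K-r+1$ walks.

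(4) Requests for $Z$ use the $19K-2W$ copies of $\pi_Z$ while these last.

Each block uses every ladder gate at most once. So does stage (1) together with the walk $Ybv_{30}A$ of stage (3). Hence these rules never overload the ladder.

CASE 1: The copies of $\pi_Z$ suffice for all requests for $Z$.

If no reserve walk is used, all capacities hold, since the ladder and the three paths $\pi_s$ share no gates. The sources $X$ and $Y$ cannot both reach their reserve walks, as this would take more than $2(K-2W)=K$ requests in stage (3).

Suppose one of them does. By Lemma VI.1, the only possible conflict is on the spare gates of $Z$. But there are now more than $30K$ ordinary requests, and so fewer than $K$ requests for $Z$. These gates therefore carry at most $K+2W\le19K-2W$ walks after the opening, which they can accommodate.

CASE 2: A request for $Z$ arrives when all copies of $\pi_Z$ are gone.

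Let $q$ be the number of ordinary requests since the opening. The number of rounds left, including the present one, is

$$R=g-r-(19K-2W)-q=(2W-r)+(12K-q).$$

So both $q$ and $R$ are at most $13K$. In particular stage (3) has not begun, and no capacity has been exceeded.

Each ladder gate has been used at most $13K/30+2\le K/2$ times. The left lanes $2,\dots,29$ share no gates and contain no lock gate. Together they can still carry $28\cdot K/2\ge R$ walks.

Stage (1) passes lock gates once in total, and a block passes them three times. If $j\ge1$ blocks have been started, then $q\ge30j\ge1+3j$. Hence the lock gates have been passed at most $q$ times, and together they have at least $12K-q$ units left.

The coalition now drops rules (1) to (4). It serves ordinary requests by the left lanes $2,\dots,29$. It serves requests for $Z$ first by the $2W-r$ reserve walks of $Z$, which avoid the ladder and the locks. After that it goes from $Z$ to any lock gate with capacity left, then to $F$, and then along one of these lanes. By the formula for $R$, this is enough for all remaining rounds. □

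THEOREM VI.3 (THREE OPTIONS)  Consider the following problem: given **M**, a pair $\{A,B\}$ and a dissenter $D\notin\{A,B\}$ with three options, decide whether $\{A,B\}$ is enforceable.

1. With entries in binary the problem is EXPTIME-complete.
2. With entries in unary it is PSPACE-complete.
3. There is an $\varepsilon>0$ such that no deterministic Turing machine solves the binary problem for $N$ agents in time $2^{\varepsilon\sqrt N}$ times a polynomial in the input length.

PROOF  For the upper bounds we solve the routing game of Lemma I.4. A position consists of the holder of the token, the number of rounds left and the remaining capacities. There are at most exponentially many positions and none can repeat, so backward induction takes exponential time. With unary entries every play has polynomial length, and depth-first search needs only polynomial space.

By Corollary V.5 and Lemma VI.2, the coalition can win the game of Construction IV.1 exactly if the machine accepts. Lemma III.2 turns this game into a matrix with $N=O(m^2)$ agents and entries $O(Tm^2)$. Taking $m$ polynomial and $T=2^{O(m)}$ proves 1. Taking both $m$ and $T$ polynomial proves 2.

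For 3, the time hierarchy theorem [4] gives a language that can be decided in time $O(8^n)$ but not in time $O(2^n)$. For this language we can take $m=O(n)$, so $N\le Cn^2$ for some constant $C$. With $\varepsilon=1/(2\sqrt C)$, a machine as in 3 would decide the language in time $2^{n/2}$ times a polynomial, which is impossible. □

The difficulty comes entirely from not knowing what the dissenter will do next.

COROLLARY VI.4  In the game of Construction IV.1, the coalition can serve every sequence of $g$ requests that is announced in advance, whether or not the machine accepts.

PROOF  Each source $s$ on its own has a flow $f_s$ of value $g$ to $A$. The proof of Lemma VI.1, with $r=0$ and no favoured source, supplies $w_s$ units. For $X$ and $Y$ the other $30K$ units come from $K$ blocks as in stage (2). For $Z$ the other $12K$ units go through the lock gates and the left lanes $2,\dots,29$.

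If $s$ is requested $n_s$ times, then $\sum_s (n_s/g)f_s$ is a feasible fractional flow that sends $n_s$ units from each $s$ to $A$. Since supplies and capacities are integers, an integral flow with the same supplies exists. □

**VII  AFTERMATH**

*Earlier work*
The game, its stabilization and the notion of a gap are due to Weijland [1]. Theorem II.1 answers the complexity question in Sections VI and VII of that paper. We know of no earlier treatment of the game with an uncooperative agent.

The closest model appears to be the flow games of Kupferman, Vardi and Vardi [5], where the vertices of a network are divided between a maximizer and an opponent. They prove the acyclic problem $\Sigma_2^P$-complete. There a vertex distributes its incoming flow as a whole. Here units are routed one after another and cannot be taken back, which makes a single opposing vertex with three arcs enough for EXPTIME-hardness.

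*Borrowed ideas*
The rerouting in the Claim of Theorem II.2 is a form of an argument from network coding with two receivers. It is due to Ramamoorthy and Wesel [6], whose theorem was found independently by Erez and Feder [7] and by Ngai and Yeung [8]. With arcs reversed, the ladder is a chain of butterfly networks [9], and small graphs like that of Figure 1 are familiar from the same field [10]. Encoding configurations by marks and rules is the usual simulation of a bounded tape by a Petri net [11]. What we add is the use of cut slacks as memory, together with the locks and the escape strategy that make this work with three sources.

*Open questions*
Can the exponent $\sqrt N$ in Theorem VI.3 be raised to $N$? Is enforceability decidable in polynomial time for each fixed $N$, with entries in binary? Finally, Theorem II.2 lets the coalition choose the initial agent. We leave open the complexity for two options when that agent is prescribed.
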